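# Lower Bounds for Approximating DNF and TOP by Thresholds of Correlated Parities

Claude

*Autonomous unpublished manuscript*

## Abstract

Jackson asked whether his Harmonic Sieve is more powerful than earlier Fourier-based learning algorithms, which output a threshold of parities that are correlated with the target under the uniform distribution. We show that it is, even if those algorithms may choose arbitrary real weights. For $2^{-s^{1/8}}\le\epsilon\le\epsilon_0$, where $\epsilon_0$ is an absolute constant, we construct an $s$-term DNF for which every $\epsilon$-approximating threshold of parities with nonzero Fourier coefficients must use $s^{\Omega(\log(1/\epsilon))}$ of them. For $\epsilon\ge1/s$ the exponent is optimal up to a factor $O(\log\log s)$. For exact representation, the construction gives an exponential gap between thresholds confined to the Fourier support and unrestricted ones. We prove two further separations for the class TOP of majorities of parities. For all constants $C$, $r$ and $\gamma>0$, there are TOPs of size at most $s$ on which no degree-$r$ polynomial threshold of the parities with coefficients of magnitude at least $s^{-C}$ has accuracy above $\frac12+\gamma$. And at a suitable inverse-polynomial error, a threshold that approximates a TOP can be forced to use a parity whose coefficient is exponentially small.

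## 1 Introduction

Bob picks a short Disjunctive Normal Form (DNF) expression $f$ and shows it to Alice in full. Alice must assemble a committee of parity functions and give each member a real weight, so that the weighted vote matches $f$ on all but an $\epsilon$ fraction of the inputs. She may take as long as she likes. There is one rule: a nonconstant parity may serve only if it has some correlation with $f$, however slight, under the uniform distribution.

Can Alice always make do with a committee of size polynomial in $1/\epsilon$ and in the size of $f$? Without the rule she can. Jackson's Harmonic Sieve [9] finds such a committee in polynomial time from membership queries, and it does the same for the larger class TOP of majority votes over parities.

The rule describes the Fourier-based query algorithms that preceded the Sieve. Kushilevitz and Mansour [12] and Mansour [16] use the algorithm of Goldreich and Levin [6] to list the large Fourier coefficients of the target, and they output the sign of the corresponding partial sum. The Sieve instead looks for parities that correlate with the target under a sequence of boosting distributions. Jackson asked whether this makes a real difference [9, Sections 4.4 and 9]. Could the Goldreich–Levin algorithm, run with an inverse-polynomial cutoff, already learn everything that the Sieve learns? In particular, could it learn DNF?

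Some evidence points each way. Mansour [16] showed that small mean squared error can require superpolynomially many parities, and Gheorghiu [5] gives such a bound for mean absolute error. But these results concern the values of the approximating polynomial, and a learner needs only its sign. In the other direction, Kalai, Samorodnitsky and Teng [10] and Feldman [4] proved that the large coefficients of a DNF contain enough *information* to approximate it. Their reconstruction procedures, however, are not confined to thresholds of the parities on the list.

We show that Alice cannot always win. For $2^{-s^{1/8}}\le\epsilon\le\epsilon_0$, where $\epsilon_0$ is an absolute constant, there is an $s$-term DNF for which she needs $s^{\Omega(\log(1/\epsilon))}$ parities. Thus no inverse-polynomial cutoff and no choice of weights will turn the Goldreich–Levin list into a strong hypothesis for DNF. On our examples, every successful run of the Sieve uses a parity whose Fourier coefficient is *exactly zero*. For $\epsilon\ge1/s$, the exponent of our bound is within a factor $O(\log\log s)$ of Mansour's upper bound, and it is within a constant factor of the bound he conjectured [15].

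The same construction bears on a question in threshold complexity. Saks [18] asked whether a sign representation with the fewest monomials can always be found inside the Fourier support of the function. This was recently answered in the negative, by functions that need $n+2$ monomials in general and $n+3$ inside the support [21]. That is the only earlier separation known to us. We obtain DNFs with $O(n^3)$ terms that need only polynomially many monomials in general, but $2^{\Omega(n)}$ inside the support.

Our construction rests on a cancellation. We hide a rare event inside the target, and on this event the target copies a single input bit $b$. Elsewhere we add many small corrections whose average erases the low-degree correlations that would reveal the role of $b$. A selector gadget, used as in Krause and Pudlák [11], then keeps sparse thresholds from exploiting the remaining correlations.

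For TOP the failure is more severe, in two ways. First, the Goldreich–Levin list can be nearly useless. For all constants $C$, $r$ and $\gamma>0$ we construct TOPs of size at most $s$ on which no degree-$r$ polynomial threshold of the parities with coefficients of magnitude at least $s^{-C}$ has accuracy above $\frac12+\gamma$. Second, there are TOPs of size $O(n^8)$ for which reaching a certain error $\Theta(n^{-3/2})$ requires a parity with a coefficient of magnitude $2^{-\Omega(n^{1/3})}$. All of our bounds are unconditional, and all concern the form of the hypothesis rather than the time needed to find it.

Section 2 fixes notation and states the known results that we use. Section 3 develops two tools. The DNF lower bound is in Section 4, and the results on TOP are in Section 5. We end with some open questions.

## 2 Definitions and notation

### 2.1 Functions and function classes

Boolean functions map $\{0,1\}^n$ to $\{-1,+1\}$, with $+1$ standing for `true`. Probabilities and expectations are uniform unless we say otherwise, and logarithms are base 2. We write $\mathbf 1[\cdot]$ for the $\{0,1\}$-valued indicator of a condition. A function $h$ is an *$\epsilon$-approximator* for $f$ if $\Pr[h\ne f]\le\epsilon$.

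For a set $A$ of variables let $\chi_A(x)=(-1)^{\sum_{i\in A}x_i}$. For a single variable $b$ we write $\chi_b$. The size of a DNF is its number of terms. A TOP is a majority vote over possibly negated parities, with repetitions allowed, and its size is the number of voters.

The *weight* of an integer combination of parities is the sum of the magnitudes of its coefficients. Weight is subadditive and submultiplicative. If such a combination has weight $s$ and is never zero, then its sign is a TOP of size at most $s$.

### 2.2 The Fourier transform and thresholds

The Fourier coefficients of $f$ are $\hat f(A)=\mathbf E[f\chi_A]$. Define
$$\operatorname{supp}\hat f=\{A:\hat f(A)\ne0\},\qquad \mathcal H_\theta(f)=\{A:|\hat f(A)|\ge\theta\}.$$
For Boolean $f$, Parseval's identity gives $|\mathcal H_\theta(f)|\le\theta^{-2}$. The Goldreich–Levin algorithm with cutoff $\theta$ returns, with high probability, a subset of $\mathcal H_{\theta/\sqrt2}(f)$.

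A *threshold over* a family $\mathcal S$ is a function $\operatorname{sign}(P)$, where
$$P=c+\sum_{A\in\mathcal S}c_A\chi_A$$
and $c$ and the $c_A$ are arbitrary reals. The constant term is always allowed. In a *degree-$r$ threshold over $\mathcal S$*, $P$ may be any real polynomial of degree at most $r$ in the functions $\chi_A$, $A\in\mathcal S$. Whichever fixed value is given to $\operatorname{sign}(0)$, a small change in the constant term removes all ties. We therefore assume that $P$ is never zero.

### 2.3 Known results

The first two facts are used only for comparison with our bounds.

**Fact 1 (Jackson [9])** *The Harmonic Sieve learns DNF and TOP in polynomial time from membership queries under the uniform distribution. For a target of size $s$ and $\epsilon\le\frac12$, its hypothesis is a majority of $O(s^2\log(1/\epsilon))$ parities. Every $s$-term DNF on $n$ variables is exactly a majority of $O(ns^2)$ parities (see also [11]).*

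**Fact 2 (Mansour [16]; see [13])** *For every $s$-term DNF $f$ and every $\epsilon$, all but $\epsilon$ of the sum $\sum_A\hat f(A)^2$ is carried by $(s/\epsilon)^{O(\log\log(s/\epsilon)\log(1/\epsilon))}$ coefficients.*

**Fact 3 (Aspnes, Beigel, Furst and Rudich [1])** *If $P$ is a nowhere-zero polynomial of degree at most $r$ on $\{0,1\}^m$, where $r\ge1$, then $\operatorname{sign}(P)$ agrees with the parity of all $m$ bits on at most a fraction $\frac12+O(r/\sqrt m)$ of the inputs.*

**Fact 4 (Stiemke [19])** *If a subspace $V\subseteq\mathbf R^M$ contains no nonzero nonnegative vector, then $V^\perp$ contains a strictly positive vector.*

If $V$ is spanned by rational vectors, then rational vectors are dense in $V^\perp$. The positive vector can then be taken to have integer entries.

## 3 Two tools

The first tool turns missing parities into errors. The second lets us build an arbitrary distribution from local constraints while revealing little to low-degree tests. It is needed only in Section 5.1.

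### 3.1 Forcing an error

We regard $\{0,1\}^n$ as a group under bitwise addition modulo 2.

**Lemma 5** *Let $G$ be a subgroup of $\{0,1\}^n$ and let $b$ be a variable. Suppose that $\chi_b$, and $\chi_b\chi_A$ for every $A\in\mathcal S$, are nonconstant on $G$. If $f=-\chi_b$ on a coset of $G$, then every threshold over $\mathcal S$ differs from $f$ somewhere on that coset.*

**Proof:** A parity that is nonconstant on $G$ sums to zero over every coset. Hence $\chi_bP$ sums to zero over the given coset. If $\operatorname{sign}(P)=f$ held throughout the coset, every summand would be negative. □

### 3.2 Hiding a distribution behind local constraints

It is easy to describe a distribution by local constraints on auxiliary variables, but those variables usually reveal a great deal. We prevent this by combining secret sharing with Tseitin's graph constraints [20], in the spirit of the private circuits of Ishai, Sahai and Wagner [8]. The number of variables will not matter. What matters is that the width of the constraints is independent of $d$.

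**Lemma 6** *Let $y(1),\dots,y(M)$ be a list of points of $\{0,1\}^\ell$, possibly with repetitions, and let $d\ge1$. For some $k\geq \ell$ there is a set $E\subseteq\{0,1\}^k$, defined by constraints on at most six bits each, with the following properties. Draw $w$ uniformly from $E$ and let $y$ be its first $\ell$ bits.*

1. *The point $y$ is distributed as a uniformly chosen entry of the list.*
2. *For every $B$ with $|B|\le d$ there is a polynomial $q_B$ of degree at most $2d$ such that $\mathbf E[\chi_B(w)\mid y]=q_B(y)$.*

**Proof:** Introduce *shares* $h^{(1)},\dots,h^{(2d+1)}\in\mathbf F_2^M$, and let $h$ abbreviate their sum. Call the bits of $y$ and of the shares the *base variables*. Consider the following equations over $\mathbf F_2$:
$$h_jh_{j'}=0\quad(j\ne j'),\qquad \sum_jh_j=1,\qquad y=\sum_jh_j\,y(j).$$
They say that $h$ is the $j$th unit vector for some $j$, and that $y=y(j)$. Each scalar equation can be written as $c_1+\dots+c_L=0$, where every $c_i$ is a constant or a product of at most two base variables. Padding with zeros, we may assume $L>d$.

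For each equation take an $L\times L$ grid graph, with a new variable on every edge. Give vertex $(i,i)$ the *charge* $c_i$, and give all other vertices charge 0. Require the edge variables at each vertex to sum to its charge. Each of these constraints involves at most six bits, and together they define $E$.

A grid is connected, so its constraints are solvable exactly when $\sum_ic_i=0$. The solutions then form a coset of its cycle space. Thus every index $j$ accounts for the same number of points of $E$, which proves the first property.

Now fix base variables that satisfy the equations, and let $B'$ be a set of at most $d$ edges of one grid. If $B'$ is not orthogonal to the cycle space, then $\chi_{B'}$ averages to zero over the solutions.

Otherwise $B'$ is the edge boundary of a vertex set $U$. Some column contains no edge of $B'$, and all but at most $|B'|$ of the rows contain none. These rows and this column form a connected subgraph. After complementing $U$ if necessary, we may assume that $U$ avoids that subgraph. Then $U$ contains at most $|B'|$ diagonal vertices. Adding the constraints at the vertices of $U$ shows that $\chi_{B'}$ is determined by their charges.

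In both cases the average of $\chi_{B'}$ is a fixed function of at most $2|B'|$ base variables. Distinct grids are independent given the base variables. So for $|B|\le d$, averaging $\chi_B$ over all edge variables leaves a fixed function of at most $2d$ base variables. Given $j$, any $2d$ share bits are uniform and independent. Averaging over them leaves a function of at most $2d$ bits of $y(j)$, and the function does not depend on $j$. This is $q_B$. □

## 4 A lower bound for DNF

We first build a DNF in which a family of low-degree coefficients vanishes. We then convert this into a bound on the number of parities, and finally compare the result with the known algorithms.

### 4.1 A DNF with cancelling coefficients

The variables are a bit $b$, a *selector* $z$, and a string $y$. We want the function to copy $b$ whenever $y=0$. On its own, this would correlate the function with $\chi_b\chi_B$ for every set $B$ of variables of $y$.

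For small $B$ these correlations can be cancelled by adding subcubes that avoid $y=0$. Exponentially many subcubes are needed, but their total coefficient mass is small. We can therefore let $z$ choose one subcube at random, and let $b$ supply the sign of its coefficient. Apart from the point $y=0$, the expression then has only one subcube to check at a time.

**Lemma 7** *There is an integer constant $\rho\ge5$ for which the following holds. For every $d\ge1$, with $k=(2\rho+1)d$ and $m=(3\rho-2)d$, there is a Boolean function $F(b,z,y)$ on $\{0,1\}\times\{0,1\}^m\times\{0,1\}^k$ such that:*

1. *$F$ has a DNF with $O(d^3)$ terms, each containing at most two literals of $y$;*
2. *$F(b,z,0)=-\chi_b$ for all $b$ and $z$;*
3. *$\hat F(\{b\}\cup B)=0$ for every set $B$ of fewer than $d$ variables of $y$.*

**Proof:** Consider inputs $u\in\{0,1\}^d$ and $J\subseteq\{1,\dots,2d\}$, the latter given as $2d$ bits. A tree of adders computes the parity of $u$ and the binary digits of $|J|$ with $O(d)$ gates of fan-in two. Pad this circuit to exactly $c_0d$ gates, where $c_0$ is an integer constant, and put $\rho=c_0+5$.

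Split $y$ into a group $y^0$ of $d$ bits and groups $y^1,\dots,y^{2d}$ of $\rho$ bits each. Let
$$Z_J(y)=\mathbf 1[y^j=0\text{ for all }j\in J],\qquad Z=Z_{\{1,\dots,2d\}}.$$
Put $e_j=\sum_{i=0}^{d-j}(-1)^i\binom{2d-j}{i}$ for $j\le d$, and $e_j=0$ for $j>d$. Then $|e_j|\le2^{2d}$. Define
$$\Lambda=\sum_Je_{|J|}\,2^{\rho(|J|-2d)}Z_J.$$

We claim that $\hat\Lambda(B)=\hat Z(B)$ whenever $|B|\le d$. Both sides vanish if $B$ meets $y^0$. Otherwise let $I$ index the groups that $B$ meets, so that $|I|\le d$. The coefficient $\hat Z_J(B)$ is $2^{-\rho|J|}$ if $I\subseteq J$, and is 0 otherwise. Therefore
$$\hat\Lambda(B)=2^{-2\rho d}\sum_{J\supseteq I}e_{|J|}
=2^{-2\rho d}\sum_{\substack{J'\supseteq I\\|J'|\le d}}\ \sum_{I\subseteq J\subseteq J'}(-1)^{|J'\setminus J|}
=2^{-2\rho d}=\hat Z(B).$$

Write $\pi(u)=(-1)^{u_1+\dots+u_d}$, and set
$$\Psi(y)=\mathbf 1[y^0=0]\,\bigl(Z(y)-\Lambda(y)\bigr)+\pi(y^0)\Lambda(y).$$
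Every parity in the expansion of the first summand has more than $d$ variables, by the claim. Every parity in the second contains all $d$ variables of $y^0$. Hence $\hat\Psi(B)=0$ for $|B|<d$. Expanding the definition gives
$$\Psi(y)=\mathbf 1[y=0]+\sum_{u\ne0}\sum_J\lambda(u,J)\,\mathbf 1[y^0=u]\,Z_J(y),\tag{1}$$
where $\lambda(u,J)=\pi(u)\,e_{|J|}\,2^{\rho(|J|-2d)}$.

We now realize (1) as an average over the selector. Let $z=(u,J,g,\tau)$, where $g$ has $c_0d$ bits and $\tau$ is an integer of $2\rho d$ bits. The total length is $m$. Define the integers
$$T_j=|e_j|\,2^{\rho j+(c_0+3)d}.$$
For $j\le d$ we have $T_j\le2^{(2+\rho+c_0+3)d}=2^{2\rho d}$, and for $j>d$ we have $T_j=0$. Call $(b,z)$ *valid* if all of the following hold:

- $u\ne0$;
- $g$ lists the gate values of the circuit on input $(u,J)$;
- $\tau<T_{|J|}$;
- $b=0$ if $\lambda(u,J)>0$, and $b=1$ otherwise.

Fix $u\ne0$, $J$, and the value of $b$ prescribed by the last condition. The fraction of all $z$ that begin with $(u,J)$ and make $(b,z)$ valid is $T_{|J|}2^{-m}=|\lambda(u,J)|$. Define
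$$\Phi(b,z,y)=\mathbf 1[b=0,\ y=0]+\mathbf 1[(b,z)\text{ is valid}]\;\mathbf 1[y^0=u]\;Z_J(y).$$
The two summands have disjoint supports because validity requires $u\ne0$. So $F=1-2\Phi$ is Boolean, and it satisfies the second property. By (1),
$$\mathbf E_z[\Phi(0,z,y)-\Phi(1,z,y)]=\Psi(y).$$
Thus $\hat F(\{b\}\cup B)=-\hat\Psi(B)$, which gives the third property.

It remains to write $\Phi$ as a small CNF. The first two validity conditions take $O(d)$ clauses. Once $g$ is correct, it displays $|J|$ and $\pi(u)$. For each of the $O(d)$ possible displays, one clause prescribes $b$, and at most $2\rho d$ clauses compare $\tau$ with the constant $T_{|J|}$. (To express $\tau\le T-1$, use one clause for each zero digit of $T-1$. For $T=0$, use the empty clause.) We add literals to each such clause so that it is satisfied under every other display.

The conditions $y^0=u$ and $Z_J(y)=1$ take $O(d)$ more clauses, each with one literal of $y$. The second summand of $\Phi$ is therefore a CNF with $O(d^2)$ clauses, each having at most one literal of $y$. The first summand is a conjunction of $k+1$ literals. Distributing the disjunction gives a CNF for $\Phi$ with $O(d^3)$ clauses, each having at most two literals of $y$. Its negation is the required DNF for $F$. □

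### 4.2 From degree to the number of parities

We next replace every bit of $y$ by an addressed bit of a longer string. A parity that involves many of these strings is unlikely to pick out the addressed bit in all of them. Random addresses were used in this way by Krause and Pudlák [11] to convert degree bounds into bounds on the number of monomials.

Let $N\ge2$ be a power of two. For $1\le i\le k$, block $i$ consists of an address $\alpha_i$ of $\log N$ bits and a string $v_i$ of $N$ *data bits*. Let $y_i=v_{i,\alpha_i}$, and define
$$f_{d,N}(b,z,\alpha,v)=F(b,z,y_1,\dots,y_k).$$
Each literal of $y$ becomes a DNF with $N$ terms. So $f_{d,N}$ has $O(d^3N^2)$ terms and $O(dN)$ variables.

**Lemma 8** *Let $f=f_{d,N}$. If $\mathcal S\subseteq\operatorname{supp}\hat f$ and $|\mathcal S|\le N^d/2$, then every threshold over $\mathcal S$ has error at least $2^{-7\rho d-2}$.*

**Proof:** Call a set of variables *critical* if it contains $b$ and no variable of $z$. We have
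$$(-1)^{y_i}=\sum_j\mathbf 1[\alpha_i=j]\,(-1)^{v_{i,j}}.$$
So every parity in the expansion of $\chi_B(y)$ contains exactly one data bit from each block indexed by $B$. By the third property in Lemma 7, every critical set in $\operatorname{supp}\hat f$ therefore has exactly one data bit in each of at least $d$ blocks.

For a fixed address vector $\alpha$, let $G_\alpha$ be the group generated by the following operations:

- flip $b$;
- flip any one bit of $z$;
- for any one block $i$, flip all of its data bits except $v_{i,\alpha_i}$.

This group has $2^{1+m+k}$ elements. It preserves $\alpha$, and on inputs with address vector $\alpha$ it also preserves $y$. The parity $\chi_b$ is nonconstant on it.

Suppose that $A\in\mathcal S$ and that $\chi_b\chi_A$ is constant on $G_\alpha$. Then $A$ is critical, and it contains an even number of unaddressed data bits in every block. In each block where $A$ has exactly one data bit, that bit must be the addressed one. For a random $\alpha$ this has probability at most $N^{-d}$. By the union bound, at least half of all $\alpha$ are *good*, meaning that $\chi_b\chi_A$ is nonconstant on $G_\alpha$ for every $A\in\mathcal S$.

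The inputs with good $\alpha$ and $y=0$ have probability at least $2^{-k-1}$. They are partitioned into cosets of the groups $G_\alpha$, and $f=-\chi_b$ on each coset. By Lemma 5, each coset contains an error. The error is thus at least $2^{-(2k+m+2)}=2^{-7\rho d-2}$. □

### 4.3 Main result

**Theorem 9** *There are constants $c,\epsilon_0>0$ such that, for every integer $s\ge1$ and every $\epsilon$ with $2^{-s^{1/8}}\le\epsilon\le\epsilon_0$, there is a DNF $f$ with at most $s$ terms and at most $s$ variables that has the following property. If $\mathcal S\subseteq\operatorname{supp}\hat f$ and some threshold over $\mathcal S$ is an $\epsilon$-approximator for $f$, then*
$$|\mathcal S|\ge s^{c\log(1/\epsilon)}.$$
*In particular, if some threshold over $\mathcal H_\theta(f)$ is an $\epsilon$-approximator, then $\theta\le s^{-(c/2)\log(1/\epsilon)}$.*

**Proof:** Take $d=\lfloor\log(1/\epsilon)/(8\rho)\rfloor$, and let $N$ be the largest power of two not exceeding $s^{1/4}$. The hypotheses give $s\ge\log^8(1/\epsilon_0)$. Choosing $\epsilon_0$ small therefore makes $s$ as large as we need and ensures $d\ge1$.

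Since $d\le s^{1/8}$, the function $f=f_{d,N}$ has $O(s^{7/8})\le s$ terms and $O(s^{3/8})\le s$ variables. Also $7\rho d+2<8\rho d\le\log(1/\epsilon)$. Lemma 8 now gives
$$|\mathcal S|>N^d/2\ge(s^{1/4}/4)^d\ge s^{d/8}\ge s^{\log(1/\epsilon)/(128\rho)}.$$
The last assertion follows from $|\mathcal H_\theta(f)|\le\theta^{-2}$. □

Taking $N=2$ instead gives the separation for exact representation.

**Corollary 10** *For infinitely many $n$ there is a DNF $f$ on $n$ variables, with $O(n^3)$ terms, that is a majority of $O(n^7)$ parities but is not a threshold over any $\mathcal S\subseteq\operatorname{supp}\hat f$ of size less than $2^{c'n}$. Here $c'>0$ is an absolute constant.*

**Proof:** The function $f_{d,2}$ has $n=\Theta(d)$ variables and $O(d^3)$ terms. Apply Fact 1 and Lemma 8. □

### 4.4 Comparison with the known algorithms

With $\epsilon=1/s$, Theorem 9 says that the Goldreich–Levin cutoff must be as small as $s^{-\Omega(\log s)}$, however the listed parities are weighted afterwards. The Sieve learns the same functions in polynomial time. This answers Jackson's question.

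The theorem also tells us something about the Sieve's hypothesis. If $\epsilon_0$ is small enough, the bound $O(s^2\log(1/\epsilon))$ of Fact 1 is less than $s^{c\log(1/\epsilon)}$. So whenever the Sieve succeeds on the DNF of Theorem 9, its hypothesis contains a nonconstant parity $\chi_A$ with $\hat f(A)=0$. This happens already at a fixed constant error.

There is little room to improve the exponent. Suppose that $M$ coefficients carry all but $\epsilon/2$ of $\sum_A\hat f(A)^2$, and let $\theta^2=\epsilon/(2M)$. Then $P=\sum_{A\in\mathcal H_\theta(f)}\hat f(A)\chi_A$ satisfies $\mathbf E[(f-P)^2]\le\epsilon$. Hence $\operatorname{sign}(P)$ is an $\epsilon$-approximator, as in Linial, Mansour and Nisan [14]. By Fact 2, for large $s$ and $1/s\le\epsilon\le\epsilon_0$, the worst-case number of correlated parities that Alice needs lies between
$$s^{\Omega(\log(1/\epsilon))}\qquad\text{and}\qquad s^{O(\log\log s\,\cdot\,\log(1/\epsilon))}.$$
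Mansour's conjecture [15], that $s^{O(\log(1/\epsilon))}$ coefficients suffice in Fact 2, would make the lower bound tight.

## 5 Lower bounds for TOP

For DNF, a superpolynomial bound at constant error would refute Mansour's conjecture, and Fact 2 excludes an exponential bound at inverse-polynomial error. For TOP we prove bounds of both kinds. In this section the hypothesis is restricted to parities with large coefficients, rather than merely nonzero ones.

### 5.1 Accuracy close to one half

We will construct a TOP $f(z,x)$ in which every large coefficient involves at most one bit of $z$. Yet for almost every $x$, the function $f(\cdot,x)$ will be the parity of all of $z$, up to sign. Fact 3 then completes the argument.

There are three steps. We first find a distribution under which the unwanted correlations cancel. We then use Lemma 6 to obtain a low-degree threshold function with the same cancellation under the uniform distribution. This function equals the parity of $z$ only on a rare event, so the last step makes that event typical.

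Fix $m\ge2$ and let $K=2^m$. Index the coordinates of $\mathbf R^K$ by $z\in\{0,1\}^m$. Let $W\subseteq\mathbf R^K$ be the span of the parities of at most one bit of $z$. For odd $L$, let $y$ consist of $K$ blocks $y^z\in\{0,1\}^L$, and put
$$p_z(y)=\sum_{i=1}^L(-1)^{y^z_i}.$$
Thus $\operatorname{sign}p(y)\in\{-1,+1\}^K$ is a vector of $K$ majorities. The next proof adapts the argument of Minsky and Papert [17] for the intersection of two majorities.

**Lemma 11** *For every $D$ there are an odd $L$ and a list $y(1),\dots,y(M)$, containing every point of $\{0,1\}^{KL}$ at least once, such that*
$$\sum_{j=1}^Mq(y(j))\,\bigl\langle\tau,\operatorname{sign}p(y(j))\bigr\rangle=0$$
*for every $\tau\in W^\perp$ and every polynomial $q$ of degree at most $D$.*

**Proof:** Let $\mathcal T$ be the finite-dimensional space of polynomial maps $T:\mathbf R^K\to W^\perp$ of degree at most $D$. We first show that for every nonzero $T\in\mathcal T$ there is a vector $p$ of odd integers with
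$$\langle T(p),\operatorname{sign}p\rangle<0.\tag{2}$$
Order the $K$ coordinates. Let $p^\beta$ be the lexicographically largest monomial of $T$, and let $\tau\in W^\perp\setminus\{0\}$ be its coefficient. For $\sigma\in\{-1,+1\}^K$ put $\phi(\sigma)=\sigma^\beta\langle\tau,\sigma\rangle$.

Suppose that $\phi\ge0$ everywhere. Since $\phi$ is not identically zero, its mean is positive. This forces the function $\sigma^\beta$ to be a single coordinate $\sigma_z$, with $\tau_z>0$. Nonnegativity then gives $\tau_z\ge\sum_{z'\ne z}|\tau_{z'}|$. Now consider the vector
$$\psi_{z'}=1-\operatorname{dist}(z,z')/m,$$
where dist is Hamming distance. It belongs to $W$, it equals 1 at $z$, and it lies in $[0,1-1/m]$ elsewhere. Hence $\langle\tau,\psi\rangle\ge\tau_z/m>0$, contradicting $\tau\in W^\perp$.

So $\phi(\sigma)<0$ for some $\sigma$. Give the $i$th coordinate of $p$ the value $\sigma_iR^{(D+1)^{K-i}}$, where $R$ is odd. As $R$ grows, $p^\beta$ dominates all other monomials of $T$, and (2) follows.

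For each fixed $p$, the maps $T$ that satisfy (2) form an open set. By compactness, finitely many of these sets cover the unit sphere of $\mathcal T$. Choose an odd $L$ that bounds the magnitudes of all coordinates of the corresponding vectors $p$. Each of those vectors equals $p(y)$ for some $y\in\{0,1\}^{KL}$.

Let $V$ be the span of the functions $q(y)\langle\tau,\operatorname{sign}p(y)\rangle$ in the statement. Suppose that $V$ contains a nonzero nonnegative function, and average it over all permutations of the bits within each block. The result is still nonzero and nonnegative. These permutations preserve $p(y)$, and they average a polynomial of degree at most $D$ in $y$ to one of degree at most $D$ in $p(y)$. So the result has the form $\langle T(p(y)),\operatorname{sign}p(y)\rangle$ for a nonzero $T\in\mathcal T$. By our choice of $L$ it is negative somewhere, a contradiction.

The space $V$ is spanned by rational vectors. Fact 4 therefore gives a vector of positive integers orthogonal to $V$. Use its entries as the multiplicities in the list. □

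**Lemma 12** *For all $m\ge2$ and $d\ge1$ there are an integer $k$ and a Boolean function $F(z,w)$ on $\{0,1\}^m\times\{0,1\}^k$ such that:*

1. *$F=\operatorname{sign}(Q)$, where $Q$ is a nowhere-zero integer combination of parities, each containing at most six variables of $w$;*
2. *$F(z,0)$ is the parity of all $m$ bits of $z$;*
3. *$\hat F(a\cup B)=0$ whenever $a$ is a set of at least two variables of $z$ and $B$ is a set of at most $d$ variables of $w$.*

**Proof:** Apply Lemma 11 with $D=2d$, and apply Lemma 6 to the resulting list. Let $\nu(w)$ count the constraints of $E$ that $w$ violates, and let $y$ denote the first $KL$ bits of $w$. Put
$$Q(z,w)=p_z(y)+2L\,\nu(w),\qquad F=\operatorname{sign}(Q).$$
The values of $Q$ are odd, its Fourier coefficients are rational, and its degree in $w$ is at most six. Clearing denominators gives the first property.

We have $F(z,w)=\operatorname{sign}p_z(y)$ for $w\in E$, and $F(z,w)=1$ otherwise. Let $|a|\ge2$, so that $\chi_a\in W^\perp$. Inputs with $w\notin E$ contribute nothing to $\hat F(a\cup B)$, because $\chi_a$ has mean zero. By Lemma 6, for $|B|\le d$ the remaining contribution is a multiple of
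$$\sum_jq_B(y(j))\,\langle\chi_a,\operatorname{sign}p(y(j))\rangle.$$
This vanishes by Lemma 11, which proves the third property.

Every $y$ occurs in the list. So for some $w^*\in E$, the vector $\operatorname{sign}p(y)$ is the parity of all the bits of $z$. Replacing $w$ by $w\oplus w^*$ gives the second property and preserves the other two. □

To make $w=0$ typical, we use two functions that almost always agree. One is the inner product function, whose coefficients are all tiny. The other is a much smaller TOP, obtained by approximating parity near the middle of its range as in [1]. Each bit of $w$ will record whether one such pair disagrees.

**Theorem 13** *Fix integers $C,r\ge1$ and a real $\gamma>0$. For infinitely many $s$ there is a TOP $f$ of size at most $s$, on $O(\log s)$ variables, such that every degree-$r$ threshold $h$ over $\mathcal H_{s^{-C}}(f)$ satisfies*
$$\Pr[h=f]\le\tfrac12+\gamma.$$
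*The implied constant depends on $C$, $r$ and $\gamma$.*

**Proof:** Choose $m$ so that the bound in Fact 3 is at most $\frac12+\frac\gamma2$. Apply Lemma 12 with $d=19C$. From now on $k$, $F$ and $Q$ are fixed, and a parameter $N$ tends to infinity.

For $x=(u,v)\in\{0,1\}^N\times\{0,1\}^N$ let $t(x)=\sum_iu_iv_i$ and $\beta(x)=(-1)^{t(x)}$. Every Fourier coefficient of $\beta$ has magnitude $2^{-N}$. Let $I$ be the set of integers within $N^{2/3}$ of $N/4$, and put
$$q(t)=\pm\prod_{j\in I}(4t-4j-2).$$
This polynomial is nonzero on the integers, and it changes sign between consecutive elements of $I$. Choose the leading sign so that $\operatorname{sign}q(t)=(-1)^t$ on $I$. Define
$$\sigma(x)=\operatorname{sign}q(t(x)),\qquad \eta(x)=\mathbf 1[\sigma(x)\ne\beta(x)].$$
Then $\sigma\cdot(-1)^\eta=\beta$. Hoeffding's inequality gives $\Pr[\eta=1]\le2e^{-2N^{1/3}}$.

On $k$ disjoint blocks $x^1,\dots,x^k$, define
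$$f(z,x^1,\dots,x^k)=F\bigl(z,\eta(x^1),\dots,\eta(x^k)\bigr)\prod_{j=1}^k\sigma(x^j).$$

We first bound the size of $f$. The function $(-1)^\eta$ is Boolean on $2N$ bits. Its coefficients are multiples of $2^{-2N}$, and their magnitudes sum to at most $2^N$. So $2^{2N}(-1)^\eta$ is an integer combination of parities of weight at most $2^{3N}$. Since $Q$ has degree at most six in $w$, the function
$$2^{12N}Q\bigl(z,\eta(x^1),\dots,\eta(x^k)\bigr)$$
is an integer combination of weight $O(2^{18N})$.

Next, $4t=\sum_i(1-\chi_{u_i})(1-\chi_{v_i})$ has weight at most $4N$. So for large $N$, the function $q(t(x))$ has weight at most $(10N)^{|I|}=2^{o(N)}$. Multiplying these representations shows that, for large $N$, $f$ is a TOP of size at most $s=2^{19N}$. It has $m+2kN=O(\log s)$ variables.

We now bound its coefficients. Expanding $F$ gives
$$f=\sum_{a,B}\hat F(a\cup B)\,\chi_a(z)\prod_{j\in B}\beta(x^j)\prod_{j\notin B}\sigma(x^j).$$
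Consider a parity whose set $a$ of $z$-variables has at least two elements. Only sets $B$ with $|B|>d$ contribute to its coefficient, and each contributes at most $2^{-N|B|}$ in magnitude. For $N>k$ the total is at most
$$2^{k-N(d+1)}<2^{-Nd}=s^{-C}.$$
So every member of $\mathcal H_{s^{-C}}(f)$ contains at most one variable of $z$.

It follows that, for fixed $x^1,\dots,x^k$, the hypothesis $h$ is the sign of a polynomial of degree at most $r$ in $z$. Except with probability $2ke^{-2N^{1/3}}$, all the $\eta(x^j)$ are zero. In that case $f$ is the parity of $z$ or its negation. By Fact 3,
$$\Pr[h=f]\le\tfrac12+\tfrac\gamma2+2ke^{-2N^{1/3}},$$
which is at most $\frac12+\gamma$ for large $N$. □

### 5.2 Exponentially small coefficients

We return to the plan of Section 4.1. The rare event will now have inverse-polynomial probability, and there will be only polynomially many selector values. The corrections must therefore be small integers, and we settle for approximate cancellation.

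We round with the filter and the greedy rule that Güntürk [7] used for sigma-delta quantization. The following lemma is proved in the appendix.

**Lemma 14** *Let $k\ge10^6$, let $d=\lfloor k^{1/3}/100\rfloor$, and let $t(x)=\sum_{i=1}^ku_iv_i$ for $x=(u,v)\in\{0,1\}^{2k}$. There is a finitely supported $h:\mathbf Z\to\mathbf R$ such that:*

1. *$h(j)=0$ for $j<0$, and $h(0)=1$;*
2. *$\sum_{j>0}|h(j)|\le\frac32$ and $\max_{j>0}|h(j)|\le\frac34$;*
3. *for every integer $\tau$, all Fourier coefficients of $x\mapsto h(t(x)-\tau)$ have magnitude at most $\frac52\cdot2^{-d}$.*

**Theorem 15** *There is a constant $c>0$ such that, for infinitely many $n$, some TOP $f$ of size $O(n^8)$ on $n$ variables has the following property. With $\theta=2^{-cn^{1/3}}$, every threshold over $\mathcal H_\theta(f)$ has error $\Omega(n^{-3/2})$.*

**Proof:** Let $k$ be a large power of two, and take $d$, $t$ and $h$ from Lemma 14. Put $K=4k$ and $t_0=k/4$. We choose reals $a_{t_0},\dots,a_k$ and define
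$$g(j)=\sum_{\tau=t_0}^ka_\tau\,h(j-\tau)\qquad(0\le j\le k).$$
Start with $a_{t_0}=K$. For $\tau=t_0+1,\dots,k$ in turn, choose $a_\tau\in[-\frac12,\frac12]$ so that $g(\tau)$ is an integer. This is possible because $h(0)=1$, and later choices do not affect $g(\tau)$.

Thus $g$ is integer valued and $g(t_0)=K$. Lemma 14 gives
$$\max_{j\ne t_0}|g(j)|\le\tfrac34K+\tfrac54\le K,\qquad \sum_{j\ne t_0}|g(j)|\le\tfrac32K+\tfrac54k\le2K.$$
It also shows that every Fourier coefficient of $g(t(x))$ has magnitude at most $(K+\frac k2)\cdot\frac52\cdot2^{-d}\le3K2^{-d}$.

Make a list in which each $j\ne t_0$ appears $|g(j)|$ times consecutively. Deal its entries cyclically into $K$ bins, indexed by $z\in\{0,1\}^{\log K}$. Each bin receives at most two entries, and they are distinct. Let $S_{0,z}$ consist of $t_0$ and the entries $j$ of bin $z$ with $g(j)>0$. Let $S_{1,z}$ consist of the entries of bin $z$ with $g(j)<0$. Then
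$$\sum_z\bigl(\mathbf 1[j\in S_{0,z}]-\mathbf 1[j\in S_{1,z}]\bigr)=g(j).\tag{3}$$
Define $f(b,z,x)=1-2\cdot\mathbf 1[t(x)\in S_{b,z}]$. It has $n=1+\log K+2k$ variables.

For fixed $b$ and $z$, the function $f$ is the sign of
$$2\prod_{j\in S_{b,z}}(4t(x)-4j)^2-1,$$
which is never zero and has weight $O(k^6)$. Also, $2K$ times the indicator of a particular value of $(b,z)$ is an integer combination of weight $2K$. Multiplying and summing over all $2K$ values of $(b,z)$ shows that $f$ has size $O(k^8)$.

By (3), for every set $A$ of variables of $x$, the coefficient $\hat f(\{b\}\cup A)$ is $-1/K$ times the coefficient of $g(t(x))$ at $A$. Its magnitude is therefore at most $3\cdot2^{-d}$. This is less than $\theta$ if $c$ is a small enough constant and $k$ is large. So no member of $\mathcal H_\theta(f)$ contains $b$ while avoiding $z$.

Apply Lemma 5 to the group $G$ that flips $b$ and the bits of $z$. Whenever $t(x)=t_0$ we have $f=-\chi_b$, so the threshold errs on at least one of the $2K$ values of $(b,z)$. Finally, $t$ is binomial with parameters $k$ and $\frac14$, so $\Pr[t=t_0]=\Omega(k^{-1/2})$. The error is thus $\Omega(k^{-3/2})$. □

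## 6 Further Work

Theorem 13 holds even when the hypothesis may multiply a bounded number of the listed parities together. Theorems 9 and 15 are proved only for linear thresholds. Is every DNF approximated by a constant-degree threshold over its parities with inverse-polynomially large coefficients?

The compactness step in Lemma 11 gives no explicit rate. At a fixed error, how small must the cutoff be for TOP? Theorem 13 shows that no inverse polynomial suffices, but we do not know whether an inverse quasi-polynomial does.

Finally, a factor of $\log\log s$ separates the exponent in Theorem 9 from the upper bound. Removing it requires only a threshold over correlated parities, with freely chosen weights. This may be easier than proving Mansour's conjecture.

## Appendix

This appendix supplies the filter used in Theorem 15. The interpolation nodes follow Güntürk [7].

**Proof of Lemma 14:** For $0\le j<d$ let
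$$n_j=1+16j^2,\qquad \ell_j=\prod_{\substack{0\le i<d\\ i\ne j}}\frac{n_i}{n_i-n_j}.$$
By Lagrange interpolation, $p(0)=\sum_j\ell_jp(n_j)$ for every polynomial $p$ of degree less than $d$. Put
$$\Pi=\prod_{i=1}^{d-1}\Bigl(1+\frac1{16i^2}\Bigr)\le e^{\pi^2/96}.$$
Then $\ell_0=\Pi$. For $j\ge1$ we have $\prod_{i\ne j}|i^2-j^2|=\frac12(d-1-j)!\,(d-1+j)!$, and so
$$|\ell_j|=\frac{2\Pi}{n_j}\cdot\frac{((d-1)!)^2}{(d-1-j)!\,(d-1+j)!}\le\frac{\Pi}{8j^2}.$$
Therefore $\sum_j|\ell_j|\le e^{\pi^2/96}(1+\pi^2/48)<\frac32$.

Set $h(0)=1$ and $h(n_j)=h(2n_j)=-\ell_j/2$, and let $h$ vanish elsewhere. The $n_j$ are odd, so these points are distinct. The first two properties follow. Moreover, $h$ is supported in $[0,32d^2]$, and $\sum_jh(j)p(j)=0$ whenever $\deg p<d$.

Let $H(\xi)=\sum_jh(j)e^{-\mathrm i\xi j}$. We always have $|H(\xi)|\le\frac52$. For $|\xi|\le1/(200d)$, subtract from each exponential its Taylor polynomial of degree $d-1$. This gives
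$$|H(\xi)|\le\frac32\cdot\frac{(32d^2|\xi|)^d}{d!}\le\frac32\,(32e\,d\,|\xi|)^d\le\frac32\cdot2^{-d}.$$

On a single pair of bits, $e^{\mathrm i\xi u_iv_i}$ has one Fourier coefficient of squared magnitude $1-\frac34\sin^2(\xi/2)$, and three of the smaller or equal squared magnitude $\frac14\sin^2(\xi/2)$. For $|\xi|\le\pi$, every coefficient of $e^{\mathrm i\xi t(x)}$ therefore has magnitude at most
$$\bigl(1-\tfrac34\sin^2(\xi/2)\bigr)^{k/2}\le e^{-k\xi^2/27}.$$
Since $k\ge10^6d^3$, this is at most $2^{-d}$ when $1/(200d)\le|\xi|\le\pi$.

Finally,
$$h(t(x)-\tau)=\frac1{2\pi}\int_{-\pi}^{\pi}H(\xi)\,e^{-\mathrm i\xi\tau}\,e^{\mathrm i\xi t(x)}\,d\xi.$$
In both ranges of $\xi$, every Fourier coefficient of the integrand, as a function of $x$, has magnitude at most $\frac52\cdot2^{-d}$. This proves the third property. □
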